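# On Algebraic Inverse Eigenvalue Problems That Are Solvable Without a Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual sufficient conditions for real solvability of algebraic inverse eigenvalue problems require well separated eigenvalues. We ask for matrices that need no separation. Let $A=LU^{-1}$, where $L$ is lower triangular, $U$ is upper triangular, and both are nonsingular and totally nonnegative. We prove that every list of $n$ positive numbers is the spectrum of $DA$ for some positive diagonal $D$. For distinct eigenvalues in decreasing order, the eigenvector matrix can be taken totally nonnegative. Among matrices with nonzero principal minors, this last property characterizes the class. We also give an additive analogue, exhibit open sets of matrices for which the additive problem is solvable for every real spectrum, and determine the sign patterns that force such solvability.

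*Mathematics subject classification:* 15A18, 15A29, 15B48.
*Key words:* Inverse eigenvalue problem, Totally nonnegative matrix, Topological degree.

## 1. Introduction

Let $A=(a_{ij})$ be a real $n\times n$ matrix, $n\ge2$, and let $\lambda_1\ge\dots\ge\lambda_n$ be real. We consider two problems for an unknown real matrix $D=\operatorname{diag}(c_1,\dots,c_n)$.

**Problem A** (additive). Choose $D$ so that the spectrum of $A+D$ is $\lambda_1,\dots,\lambda_n$.

**Problem M** (multiplicative). Choose $D$ so that the spectrum of $DA$ is $\lambda_1,\dots,\lambda_n$.

Friedland [7,8] proved that complex solutions always exist for Problem A, and exist for Problem M when all principal minors of $A$ are nonzero. The general sufficient conditions for real solutions [4,10,17,18] require gaps $\lambda_k-\lambda_{k+1}$ that are large compared with the off-diagonal entries. For symmetric matrices some such hypothesis is unavoidable, since a solution of Problem A satisfies

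$$\sum_i(a_{ii}+c_i)^2=\sum_i\lambda_i^2-\sum_{i\ne j}a_{ij}a_{ji}.\tag{1}$$

Zhang [18] treats non-symmetric matrices by making the eigenvector matrix $T$ an unknown in

$$(A+D)T=T\Lambda\quad\text{or}\quad DAT=T\Lambda,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n).\tag{2}$$

He normalizes $t_{ii}=1$ and applies Brouwer's theorem in a cube $|t_{ij}|\le K$. The gap hypothesis serves to keep $T$ in that cube. This suggests our question: *is there a region for $T$ that confines a solution for every spectrum, and for which matrices $A$?* We answer it with the region of totally nonnegative (TN) matrices, that is, matrices all of whose minors are nonnegative.

The closest earlier results are the following.

- Fisher and Fuller [6] and Ballantine [3] show that if the leading principal minors of $A$ are positive, then a positive $D$ produces *some* simple positive spectrum.
- For tridiagonal $A$ with $a_{k,k+1}a_{k+1,k}<0$, solvability of Problem A for every real spectrum is contained in work on the Toda lattice. The solution comes from the minimum of Givental's strictly convex potential [9]; see Rietsch [16] for the zero spectrum and O'Connell [14] for general real spectra. Total positivity already plays a central role there.
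- Mukhin, Tarasov and Varchenko [12] prove that all complex solutions of Problem A are real when $a_{ij}=1/(z_j-z_i)$, $i\ne j$, with distinct real $z_i$. Related structured families appear in [12,13].

The families in the last two items depend on $O(n)$ parameters. Our conditions hold on nonempty open subsets of $R^{n\times n}$, and for Problem M they are explicit sign conditions on minors. They reach *every* positive spectrum in Problem M and every real spectrum in Problem A. We do not describe all matrices with these solvability properties.

Section 2 reduces (2) to systems for a triangular matrix. Section 3 proves the main result, Theorem 2, and its converse for matrices with nonzero principal minors. Section 4 treats Problem A and sign patterns. Section 5 gives examples. We use the Brouwer degree [5], which was applied to inverse eigenvalue problems in [1,10].

Our notation is as follows. Put $[k]=\{1,\dots,k\}$, $\omega_k=\{n-k+1,\dots,n\}$ and $\Sigma=\operatorname{diag}(1,-1,1,\dots)$. Submatrices are written $B[\alpha,\beta]$, and $B[\alpha]=B[\alpha,\alpha]$. For $\alpha\subseteq[n]$ with $|\alpha|=k$, let

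$$p_\alpha(B)=\det B[\alpha,[k]],\qquad c_\alpha=\prod_{i\in\alpha}c_i,\qquad\lambda_\alpha=\prod_{i\in\alpha}\lambda_i.$$

We use four sets of matrices:

- $\mathcal L\cong R^{n(n-1)/2}$ consists of the unit lower triangular matrices.
- $\mathcal P$ is the open subset of $\mathcal L$ on which all $p_\alpha$ are positive.
- $\mathcal C$ consists of the products $LU^{-1}$, with $L$ lower triangular, $U$ upper triangular, and both nonsingular and TN.
- $\mathcal J$ consists of the tridiagonal matrices with $a_{k+1,k}\ge0\ge a_{k,k+1}$ for all $k$.

When $\lambda_1>\dots>\lambda_n$, we call $D$ a *TN solution* if (2) holds with a nonsingular TN matrix $T$.

## 2. Reduction to Triangular Systems

We need the following classical facts [2,15].

**(F1)** Products and limits of TN matrices are TN. Nonnegative bidiagonal matrices are TN. Hence $e^B=\lim(I+B/m)^m$ is TN if $B$ is bidiagonal with nonnegative off-diagonal entries.

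**(F2)** A nonsingular TN matrix $B$ has positive principal minors, the factors of its LDU decomposition are TN, and $\Sigma B^{-1}\Sigma$ is TN.

**(F3)** A matrix $X\in\mathcal L$ is TN if and only if all $p_\alpha(X)\ge0$.

**(F4)** If $X\in\mathcal L$ and $p_\alpha(X)>0$ for all intervals $\alpha$, then $X\in\mathcal P$.

If $X$ is TN with unit diagonal, its minors of order two give

$$0\le x_{ij}\le x_{il}x_{lj}\qquad\text{for $l$ strictly between $i$ and $j$}.\tag{3}$$

If $\Theta$ is diagonal with strictly decreasing positive entries, then as $m\to\infty$,

$$\Theta^mX\Theta^{-m}\to I,\qquad\Theta^{-m}X^T\Theta^m\to I\qquad(X\in\mathcal L).\tag{4}$$

We also use the Cauchy–Binet formula

$$p_\alpha(BX)=\sum_{|\beta|=|\alpha|}\det B[\alpha,\beta]\,p_\beta(X).\tag{5}$$

The next lemma is standard.

**Lemma 1.** *The closure $\overline{\mathcal P}$ is the set of TN matrices in $\mathcal L$. If $X\in\overline{\mathcal P}$ and $p_{\omega_k}(X)>0$ for all $k$, then $X\in\mathcal P$.*

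*Proof.* The matrices in $\overline{\mathcal P}$ are TN by (F3). For $s>0$ the Pascal matrix $P_s=\big(\binom{i-1}{j-1}s^{i-j}\big)$ lies in $\mathcal P$, because each $p_\alpha(P_s)$ is a positive multiple of a Vandermonde determinant. If $X\in\mathcal L$ is TN, then $XP_s\in\mathcal P$ by (5), and $XP_s\to X$ as $s\to0$.

Under the second hypothesis, $X[\omega_k,[k]]$ is nonsingular and TN. Its leading principal minors are therefore positive. They are the $p_\alpha(X)$ for the intervals $\alpha$ starting at $n-k+1$, so (F4) applies. ∎

For Problem M, let $A=LU^{-1}$ with $L,U^T\in\overline{\mathcal P}$, and let $\lambda_n>0$. For $X\in\overline{\mathcal P}$, (F2) gives a unique factorization

$$UX=\Delta\Psi V,\qquad\Psi,V^T\in\overline{\mathcal P},\quad\Delta\text{ positive diagonal},$$

which is continuous in $(U,X)$. Define

$$F(X)=\Psi-\Lambda LX\Lambda^{-1},\qquad D=\Delta\Lambda.\tag{6}$$

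For Problem A, let $A$ be arbitrary and $X\in\mathcal L$. Define

$$G(X)=X\operatorname{low}(X^{-1}AX)+DX-X\Lambda,\qquad D=\Lambda-\operatorname{dg}(X^{-1}AX).\tag{7}$$

Here dg is the diagonal part, and low is the lower triangular part including the diagonal. Both $F(X)$ and $G(X)$ are strictly lower triangular, so $F=0$ and $G=0$ are square systems.

**Theorem 1.** *(i) If $X\in\overline{\mathcal P}$ and $F(X)=0$, then $D$ in (6) is a positive solution of Problem M. It is a TN solution if the $\lambda_k$ are distinct.*

*(ii) If $X\in\mathcal L$ and $G(X)=0$, then $D$ in (7) solves Problem A. It is a TN solution if, in addition, $A\in\mathcal J$, $X\in\overline{\mathcal P}$ and the $\lambda_k$ are distinct.*

*Proof.* (i) We have

$$DA\,(UX)=DLX=\Delta\Psi\Lambda=(UX)\,V^{-1}\Lambda,\tag{8}$$

and $V^{-1}\Lambda$ is upper triangular with diagonal $\Lambda$. For distinct $\lambda_k$, write $V^{-1}\Lambda=Y\Lambda Y^{-1}$ with $Y^T\in\mathcal L$. By (4), $Y=\lim(\Lambda^{-1}V)^m\Lambda^m$, which is TN. Take $T=UXY$.

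(ii) The equation $G(X)=0$ says that $R=X^{-1}(A+D)X$ is upper triangular with diagonal $\Lambda$. If $A\in\mathcal J$, then $R$ is bidiagonal with the same superdiagonal as $A$, so $e^{-R}$ is TN. For distinct $\lambda_k$, write $R=Y\Lambda Y^{-1}$ with $Y^T\in\mathcal L$. By (4), $Y=\lim e^{-mR}e^{m\Lambda}$ is TN. Take $T=XY$. ∎

## 3. Existence of Real Solutions of Problem M

**Theorem 2.** *Let $A\in\mathcal C$. For all $\lambda_1\ge\dots\ge\lambda_n>0$, Problem M has a positive solution $D$ with*

$$c_1\cdots c_k\,p_{[k]}(A)\ge\lambda_1\cdots\lambda_k,\qquad k=1,\dots,n.\tag{9}$$

*If the $\lambda_k$ are distinct, $D$ can be chosen to be a TN solution as well.*

The proof rests on a priori information about the zeros of $F$.

**Lemma 2.** *Let $L,U^T\in\overline{\mathcal P}$, and let $\kappa$ be at least $n!$ times every row sum of every compound matrix of $L$ and of $U$. Let $\lambda_1\ge\dots\ge\lambda_n>0$, let $X\in\overline{\mathcal P}$ be a zero of $F$, and let $D$ be given by (6). Then:*

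*(a) For some permutation $\pi$, $\kappa^{-2}\le c_{\pi(k)}/\lambda_k\le\kappa^2$ for all $k$.*

*(b) $1+u_{k,k+1}x_{k+1,k}\le c_{[k]}/\lambda_{[k]}\le\kappa^{2n}$ for $k<n$.*

*(c) If $\lambda_k>\kappa^{2n}\lambda_{k+1}$ for all $k<n$, then all $x_{ij}\le1$.*

*(d) If $L\in\mathcal P$, then $X\in\mathcal P$.*

*Proof.* Taking minors on the first $k$ columns in (8) gives

$$c_\alpha\,p_\alpha(LX)=\lambda_{[k]}\,p_\alpha(UX),\qquad|\alpha|=k.\tag{10}$$

(a) Apply Gaussian elimination with partial pivoting to $X$. For some $\pi$, the rows of $X$ in the order $\pi(1),\dots,\pi(n)$ form a product $MR$, where $M\in\mathcal L$, $|m_{ij}|\le1$, and $R$ is nonsingular upper triangular.

Put $\alpha=\pi([k])$. Then $p_\alpha(X)>0$. For $|\beta|=k$, the ratio $p_\beta(X)/p_\alpha(X)$ is the modulus of a minor of $M$, so it is at most $n!$. The principal minors of $L$ and $U$ equal 1. By (5), both $p_\alpha(LX)$ and $p_\alpha(UX)$ therefore lie between $p_\alpha(X)$ and $\kappa p_\alpha(X)$. Now (10) gives

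$$\kappa^{-1}\le c_{\pi([k])}/\lambda_{[k]}\le\kappa.$$

Dividing these quantities for consecutive $k$ proves (a).

(b) By (10), $c_{[k]}/\lambda_{[k]}=p_{[k]}(UX)$. The terms $\beta=[k]$ and $\beta=[k-1]\cup\{k+1\}$ of (5) give the lower bound. The upper bound follows from

$$c_{[k]}\le\kappa^{2n}\lambda_{\pi^{-1}([k])}\le\kappa^{2n}\lambda_{[k]}.\tag{11}$$

(c) If $\pi^{-1}([k])\ne[k]$, then $\lambda_{\pi^{-1}([k])}\le\lambda_{[k]}\lambda_{k+1}/\lambda_k$. Then (11) gives $c_{[k]}<\lambda_{[k]}$, contrary to (b). Hence $\pi$ is the identity and $X=M$.

(d) Since $U$ is unit upper triangular, $p_{\omega_k}(UX)=p_{\omega_k}(X)$. By (5), $p_{\omega_k}(LX)\ge p_{\omega_k}(L)>0$. Thus (10) gives $p_{\omega_k}(X)>0$, and Lemma 1 applies. ∎

*Proof of Theorem 2.* Scale the columns of $L$ and $U$ by the same positive factors so that $U$ has unit diagonal. Then scale the rows of $L$, absorbing the factors in $D$. This leaves $DA$ and (9) unchanged, so we may assume $L,U^T\in\overline{\mathcal P}$.

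First suppose $L,U^T\in\mathcal P$, so that all $u_{k,k+1}>0$. By Lemma 2(b) and (3), there is $K>1$, independent of $\Lambda$, that exceeds all entries of all zeros of $F$ in $\overline{\mathcal P}$. Let

$$\Omega=\{X\in\mathcal P:\ x_{ij}<K\text{ for }i>j\}.\tag{12}$$

This set is bounded and open. We deform $F$ in two steps.

1. Move $\Lambda$ along a segment to a positive spectrum satisfying the hypothesis of Lemma 2(c). By Lemma 2(d) and the choice of $K$, no zero occurs on $\partial\Omega$.
2. Replace $u_{ij}$ by $s^{j-i}u_{ij}$ for $i<j$, and decrease $s$ from 1 to 0. The matrix $U$ stays TN and its minors do not increase, so the same $\kappa$ is valid. By Lemma 2(c) and (d), no zero occurs on $\partial\Omega$.

At the end $U=I$, and $F(X)=X-\Lambda LX\Lambda^{-1}$ is affine. Its only zero in $\mathcal L$ is the unit lower triangular eigenvector matrix $X_0$ of $\Lambda L$, so this affine map is nonsingular. By (4), $X_0=\lim(\Lambda L)^m\Lambda^{-m}$ is TN. Lemma 2(c) and (d) then give $X_0\in\Omega$.

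Hence $\deg(F,\Omega,0)=\pm1$ throughout the deformation, and the original $F$ has a zero in $\Omega$. Theorem 1 gives the solution $D$. Inequality (9) follows from Lemma 2(b) for $k<n$, and from determinants for $k=n$.

In general, approximate $L$ and $U^T$ by elements of $\mathcal P$, with a common $\kappa$. By Lemma 2(a), a subsequence of the solutions converges to a positive $D$, which solves the given problem and satisfies (9). For distinct $\lambda_k$, normalize the TN eigenvector matrices to have columns of length one and pass to a further subsequence. The limit is TN. It is nonsingular because its columns are eigenvectors for distinct eigenvalues. ∎

Membership in $\mathcal C$ can be read from the minors of $A$.

**Corollary 1.** *A matrix $A$ belongs to $\mathcal C$ if and only if*

$$p_{[k]}(A)>0,\qquad p_\alpha(A)\ge0,\qquad p_\alpha(\Sigma A^T\Sigma)\ge0\qquad\text{for all }k,\alpha.\tag{13}$$

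*In particular, Problem M is solvable for every positive spectrum on an open set of matrices whose closure contains $I$.*

*Proof.* The first condition means that $A=LW$, with $L$ lower triangular with positive diagonal and $W^T\in\mathcal L$. By (F3), the other two say that $L$ and $\Sigma W\Sigma$ are TN. By (F2), the latter holds exactly when $U=W^{-1}$ is TN. All inequalities are strict for $A=P_s\Sigma P_s^T\Sigma$, which tends to $I$ as $s\to0$. ∎

Recall that a TN matrix is *oscillatory* if some power of it has all minors positive.

**Corollary 2.** *Let the columns of $Q$ be real eigenvectors of an oscillatory matrix $B$, ordered by decreasing eigenvalue. Then Problem M for $Q$ is solvable for every positive spectrum.*

*Proof.* By the Gantmacher–Krein theorem [2,15], $BQ=Q\Theta$ with $\Theta$ positive and strictly decreasing, and the columns of $Q$ can be signed so that all $p_\alpha(Q)>0$. Changing these signs does not affect real solvability, since $DQE$ is similar to $EDQ$ for nonsingular diagonal $E$.

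Write $Q=LW$ with $L$ lower triangular and $W^T\in\mathcal L$. Then $L$ is TN by (F3). Put $R=W\Theta W^{-1}$. Since $LR=BL$ is TN, (F2) shows that $R$ is TN. By (4), $W^{-1}=\lim\Theta^{-m}R^m$ is TN. Thus $Q\in\mathcal C$. ∎

We now prove the converse of Theorem 2 under Friedland's hypothesis.

**Theorem 3.** *Suppose that all principal minors of $A$ are nonzero. Then Problem M has a positive TN solution for all $\lambda_1>\dots>\lambda_n>0$ if and only if $A\in\mathcal C$.*

*Proof.* Sufficiency is Theorem 2. For necessity take $\lambda_k=\nu^{-k}$ with $\nu\to\infty$, and choose corresponding $D$ and $T$, the columns of $T$ having length one. Along a subsequence, $c_{\pi(1)}\ge\dots\ge c_{\pi(n)}$ for a fixed $\pi$, all ratios $c_l/c_i$ and $\lambda_k/c_i$ converge in $[0,\infty]$, and $T\to\overline T$.

We claim that $\lambda_k/c_{\pi(k)}$ has a finite positive limit. Fix $i$. Let $\beta,\gamma,\sigma$ be the sets of $l$ for which the limit of $c_l/c_i$ is infinite, finite and positive, or zero, respectively. In $\det(zc_iI-DA)$, divide row $l$ by $c_l$ if $l\in\beta\cup\gamma$, and by $c_i$ otherwise. The resulting polynomials have the roots $\lambda_k/c_i$ and converge to

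$$z^{|\sigma|}\det\big(zE-A[\beta\cup\gamma]\big),$$

where $E$ is diagonal, zero on $\beta$ and positive on $\gamma$. Since $A[\beta]$ and $A[\beta\cup\gamma]$ are nonsingular, the second factor has degree $|\gamma|$ and a nonzero constant term.

By Hurwitz's theorem, exactly $|\beta|$ of the ratios $\lambda_k/c_i$ tend to infinity, and exactly $|\gamma|$ have finite nonzero limits. At most one can have a finite nonzero limit. Hence $\gamma=\{i\}$, that ratio has index $k=|\beta|+1$, and $i=\pi(k)$. This proves the claim.

The identity $AT=D^{-1}T\Lambda$ now gives

$$\overline t_{\pi(l),k}=0\quad(l>k),\qquad(A\overline T)_{\pi(l),k}=0\quad(l<k).\tag{14}$$

If also $\overline t_{\pi(k),k}=0$, then (14) and the nonsingularity of $A[\pi([k-1])]$ would force column $k$ of $\overline T$ to vanish. So $\overline T$ is nonsingular. It is TN, and thus has positive diagonal. By (14), $k\in\pi([k])$ for every $k$, so $\pi$ is the identity.

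Therefore $U=\overline T$ is upper triangular and $L=A\overline T$ is lower triangular. Finally, $L$ is nonsingular, and it is TN as the limit of $D^{-1}T\Lambda$. ∎

## 4. Existence of Real Solutions of Problem A

**Theorem 4.** *(i) Problem A has a TN solution for all real $\lambda_1>\dots>\lambda_n$ if and only if $A\in\mathcal J$.*

*(ii) Every irreducible $A\in\mathcal J$ has a neighbourhood in $R^{n\times n}$ on which Problem A is solvable for every real spectrum.*

Solvability for $A\in\mathcal J$ itself is the known result recalled in Section 1. For (ii) we need it in a form that is stable under perturbation.

**Lemma 3.** *Let $A\in\mathcal J$ be irreducible and $\lambda_1\ge\dots\ge\lambda_n$. For large $K$, the map $G$ has no zero on the boundary of the set (12), and $\deg(G,\Omega,0)=\pm1$.*

*Proof.* The map $G$ does not depend on the diagonal of $A$, which we take to be zero. Put $l_k=a_{k+1,k}>0$ and $u_k=-a_{k,k+1}>0$. For $0\le s\le1$, replace $u_k$ by $su_k$, obtaining $A_s$. Replace $\lambda_k$ by $\mu_k=\lambda_k-(1-s)k$, obtaining $\Lambda_s$.

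Let $X\in\overline{\mathcal P}$ be a zero of the resulting map, so that $(A_s+D)X=XR$ with $R$ upper triangular with diagonal $\Lambda_s$. Write $p_\alpha=p_\alpha(X)$. Differentiating $p_\alpha(e^{t(A_s+D)}X)=p_\alpha(Xe^{tR})$ at $t=0$ gives, for $|\alpha|=k$,

$$\Big(\sum_{i\in\alpha}c_i-\sum_{i\le k}\mu_i\Big)p_\alpha+\sum_{\substack{i\notin\alpha\\i+1\in\alpha}}l_i\,p_{(\alpha\setminus\{i+1\})\cup\{i\}}-s\sum_{\substack{i\in\alpha\\i+1\notin\alpha}}u_i\,p_{(\alpha\setminus\{i\})\cup\{i+1\}}=0,\tag{15}$$

where $1\le i<n$ in the last two sums.

Among the $k$-sets $\beta$ with $p_\beta>0$, choose one with the largest sum of elements. If $\beta\ne\omega_k$, increase one element by 1 to obtain a $k$-set $\alpha$. The first and third terms of (15) then vanish and the second is positive, which is impossible. Thus $p_{\omega_k}>0$ for all $k$, and $X\in\mathcal P$ by Lemma 1.

Put $y_k=u_kx_{k+1,k}\ge0$ and $y_0=y_n=0$. Taking $\alpha=[k]$ in (15) yields $c_k=\mu_k+s(y_k-y_{k-1})$. For $s>0$, substitution in (1) gives

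$$s\sum_{k=1}^n(y_k-y_{k-1})^2+2\sum_{k<n}(\mu_k-\mu_{k+1})y_k=2\sum_{k<n}l_ku_k.$$

Since $\mu_k-\mu_{k+1}\ge1-s$, the $y_k$ are bounded uniformly for $0<s\le1$. By (3), so is $X$.

For $s=0$ the map is affine, namely $(A_0+\Lambda_0)X-X\Lambda_0$. Its unique zero in $\mathcal L$ is $\lim e^{m(A_0+\Lambda_0)}e^{-m\Lambda_0}$ by (4). This zero is TN, hence lies in $\mathcal P$. For large $K$, homotopy invariance gives the assertion. ∎

*Proof of Theorem 4.* (i) For irreducible $A\in\mathcal J$, use Lemma 3 and Theorem 1. The reducible case follows by a limit as in Theorem 2, since (1) bounds $D$.

Conversely, take TN solutions for $\lambda_k=-\nu k$ with $\nu\to\infty$. By (1), $D/\nu$ converges along a subsequence to a diagonal matrix with spectrum $-1,\dots,-n$. With columns of length one, $T$ then converges to a TN permutation matrix, which must be $I$. Hence $c_i/\nu\to-i$.

Renormalize so that $t_{ii}=1$. From $(\lambda_j-c_i)t_{ij}=(AT)_{ij}$ we get

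$$\nu t_{ij}\to a_{ij}/(i-j),\qquad i\ne j.$$

This gives the required signs. For $|i-j|\ge2$, (3) gives $t_{ij}=O(\nu^{-2})$, so $a_{ij}=0$.

(ii) Suppose that $A^\nu\to A$ and that Problem A is unsolvable for $A^\nu$ with spectrum $\lambda^\nu$. Pass to a subsequence on which each gap $\lambda^\nu_k-\lambda^\nu_{k+1}$ converges in $[0,\infty]$. Cut $[n]$ into blocks at the gaps that tend to infinity. By (7),

$$G^\nu_{ij}(X)=(\lambda_i^\nu-\lambda_j^\nu)x_{ij}+h_{ij}(A^\nu,X),\qquad i>j,$$

with fixed polynomials $h_{ij}$. Divide this component by $\lambda^\nu_i-\lambda^\nu_j$ whenever $i$ and $j$ lie in different blocks. The rescaled maps converge locally uniformly to a map $G^\infty$ whose off-block components are $x_{ij}$.

For block diagonal $X$, the diagonal blocks of $G^\infty(X)$ are the maps (7) of the diagonal blocks of $A$, with the limiting gaps. These blocks of $A$ satisfy the hypothesis of Lemma 3; blocks of order one contribute no unknowns. Let $\Omega'$ be the product of their sets $\Omega$ and of intervals $(-1,1)$ for the off-block entries.

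In the diagonal-block components of $G^\infty$, multiply the off-block variables by $s\in[0,1]$. This does not change the zero set, which avoids $\partial\Omega'$, and at $s=0$ it gives a product map. Hence $\deg(G^\infty,\Omega',0)=\pm1$. So $G^\nu$ has a zero for large $\nu$, and Theorem 1 gives a contradiction. ∎

**Corollary 3.** *For a pattern $S$ of signs $+,-,0$ in the off-diagonal positions, the following are equivalent.*

*(a) Problem A is solvable for every matrix with pattern $S$ and every real spectrum.*

*(b) Problem M is solvable for every matrix with pattern $S$ and unit diagonal, and every positive spectrum.*

*(c) Each strong component of the digraph of $S$ is a single vertex or a doubly directed path with $a_{ij}a_{ji}<0$ on every edge.*

*Proof.* (c)⇒(b). It suffices to treat one irreducible diagonal block. Permutation and signature similarities put it in $\mathcal J$. Its pivots $e_1=1$, $e_{k+1}=1-a_{k+1,k}a_{k,k+1}/e_k$ are positive. So it equals $LW$, where $L$ and $\Sigma W\Sigma$ are nonsingular and nonnegative, $L$ lower and $W$ upper bidiagonal. It lies in $\mathcal C$ by (F1) and (F2).

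(b)⇒(a). Assume $a_{ii}=0$. Solve Problem M for $I+\varepsilon A$ and the spectrum $1+\varepsilon\lambda_k$, and write the solution as $I+\varepsilon C$. Then $C+A+\varepsilon CA$ has spectrum $\lambda$. As $\varepsilon\downarrow0$, $C$ stays bounded: otherwise division by $\|C\|$ would produce a nonzero nilpotent diagonal matrix in the limit. Any limit point of $C$ solves Problem A.

(a)⇒(c). By (1), solvability for the zero spectrum is preserved under limits. We may therefore delete any off-diagonal entries. Retain only a directed cycle of length $m\ge2$, with product $q\ne0$. Then $\prod(z-c_i)=z^m+q$, the product being over the cycle. Real roots force $m=2$ and $q<0$. Thus each strong component is a doubly directed tree with negative edge products.

Suppose that a vertex, labelled 0, has three neighbours $1,2,3$ in its component. Retain only this star and put $q_i=-a_{0i}a_{i0}>0$. Then

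$$\frac{z^4}{(z-c_1)(z-c_2)(z-c_3)}=z-c_0+\sum_{i=1}^3\frac{q_i}{z-c_i}.$$

The right side has a simple pole with positive residue at each of $c_1,c_2,c_3$. These numbers must therefore be nonzero and distinct. But then the residues on the left alternate in sign, a contradiction. ∎

## 5. Examples

**Example 1.** Let

$$A=\begin{pmatrix}16&-12&9\\24&7&-24\\9&12&16\end{pmatrix}.$$

The minors $p_\alpha(A)$ are $16,24,9;\ 400,300,225;\ 15625$. Those of $\Sigma A^T\Sigma$ are $16,12,9;\ 400,600,225;\ 15625$. By Corollary 1, every positive spectrum is attainable for $A$ and for all nearby matrices. For instance, $D=\operatorname{diag}(16,4,1)$ gives the characteristic polynomial $(z-100)^3$. The gap conditions of [18] cover no spectrum sufficiently close to this one.

**Example 2.** The discrete sine transform $Q=\big(\sin\frac{ij\pi}{n+1}\big)$ is the ordered eigenvector matrix of the oscillatory matrix $\operatorname{tridiag}(1,2,1)$. By Corollary 2, a real scaling of its rows gives it any prescribed positive spectrum, for every $n$.

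**Example 3.** Positivity of the spectrum cannot be dropped from Theorem 2, even if $D$ may have any signs. The matrix $\begin{pmatrix}1&-1\\2&-1\end{pmatrix}$ lies in $\mathcal C$, but the spectrum $1,-1$ would require $c_1=c_2$ and $c_1c_2=-1$.

**Example 4.** In contrast with the unique minimum of Givental's potential, the positive TN solution in Theorem 2 need not be unique. Let

$$X_b=\begin{pmatrix}1&0&0&0\\1&1&0&0\\1&2&1&0\\1&3&b&1\end{pmatrix},\qquad T_b=X_b\operatorname{diag}(s^3,s^2,s,1)X_{7/2}^T,\qquad A_b=T_b\Lambda T_b^{-1},$$

where $5/2\le b\le7/2$, $s>0$ and $\lambda_k=\nu^{-k}$ with $\nu>1$. By (F4), $X_b\in\mathcal P$, so all minors of $T_b$ are positive.

At $D=I$, the Jacobian $(\partial\log\lambda_j/\partial\log c_i)$ of the eigenvalues of $DA_b$ is the entrywise product $J_b=T_b\circ T_b^{-T}$. Expanding $\xi^TJ_b\eta=\operatorname{tr}(\operatorname{diag}(\xi)T_b\operatorname{diag}(\eta)T_b^{-1})$ gives

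$$J_b=I+\sum_{i>j}s^{i-j}v_{ij}(b)\,v_{ij}(7/2)^T,\qquad v_{ij}(b)=\big((X_b^{-1})_{im}(X_b)_{mj}\big)_{m=1}^4.$$

Each $v_{ij}$ has coordinate sum zero, so any four are dependent. By Cauchy–Binet, $\det J_b$ has degree at most 7 in $s$, and the coefficient of $s^7$ involves only

$$v_{31}=(1,-2,1,0),\qquad v_{41}=(2-b,\,2b-3,\,-b,\,1),\qquad v_{42}=(0,\,2b-3,\,-2b,\,3).$$

Their exterior product is $2(b-3)\,(1,-2,1,0)\wedge(0,1,-2,1)\wedge(0,1,-1,0)$. The coefficient is therefore a positive multiple of $b-3$. Fix $s$ so large that $\det J_{5/2}<0<\det J_{7/2}$.

As $\nu\to\infty$, uniformly in $b$ and for $|\alpha|=|\beta|=k$,

$$\det A_b[\alpha,\beta]/\lambda_{[k]}\to p_\alpha(T_b)\det (T_b^{-1})[[k],\beta].$$

All minors of $\Sigma T_b^{-1}\Sigma$ are positive, so $A_b$ satisfies (13) strictly for large $\nu$. Fix such a $\nu$.

Take a connected open neighbourhood of $[5/2,7/2]\times\{I\}$ on which $A_b\in\mathcal C$, $D$ is positive, and $DA_b$ has a simple positive spectrum and an ordered eigenvector matrix with positive minors. The Jacobian determinant of $(b,D)\mapsto(b,\text{ordered spectrum of }DA_b)$ takes both signs there. An injective continuous map of a connected open subset of $R^5$ into $R^5$ has constant local degree, so this map is not injective. Hence some $A_b\in\mathcal C$ has two positive TN solutions for the same spectrum.
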